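# Maximum Safe Dynamics Exploration via the Intermediate Value Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that learns its dynamics without resets must stay safe, stop exploring, and know enough when it stops. Prajapat, Köhler, Zeilinger and Krause showed that a Gaussian process scheme does all three. We give a shorter proof for the same algorithm, tolerances and iteration bound. It uses one number per policy: the largest confidence width along the noise-free trajectory of the true system. Among policies that are truly safe with a margin, this number never equals the stopping threshold at termination, and it lies below the threshold exactly for those certified as safe. The intermediate value theorem then carries the certificate along any path of such policies. Termination follows by retaining one measurement per iteration, which also sharpens the iteration bound.

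## 1 Introduction

An agent that may only execute provably safe policies risks running out of useful experiments too early. Theorem 1 of Prajapat et al. (2025b), henceforth PKZK, addresses this risk for unknown nonlinear dynamics. Their algorithm never violates the constraints and stops in finite time. By then it has certified every policy that is safe with a margin and connected to a certified one. This note simplifies the proof of that theorem.

**Related work.** Growing a certified set from confidence bounds goes back to safe Bayesian optimization (Sui et al., 2015). For known dynamics and unknown constraints, Prajapat et al. (2025a) prove complete exploration by following a path to the boundary of the certified set. PKZK move this argument to policy space, where they compare a certified policy with a nearby optimistic one. Related schemes treat episodic constrained MDPs (Vignola et al., 2026) and unknown output maps (Boca de Giuli et al., 2026). We know of no other proof of the theorem itself.

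Our tools are standard. The trajectory estimate is the recursion of Curi et al. (2020, Lemma 4), also used by PKZK. The counting argument is that of Srinivas et al. (2012), and selecting one point per episode appears in Flynn et al. (2026, Appendix G). Showing that a weak inequality implies a strict one and then invoking continuity is the classical bootstrap method (Tao, 2006, Section 1.3). Appendix A compares the two proofs.

**Contributions.**

- We characterize certified policies at termination by a threshold on one continuous function. This removes the optimistic policy set, the auxiliary tolerance for nearby policies, and the perturbation bounds between policies.
- We prove termination without batch eigenvalue or entropy computations, and obtain a constant free of the horizon.
- We make explicit that connectedness must refer to policies certified from the agent's current state. Our statement contains the printed theorem, and Appendix C shows why this convention is needed.

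*Notation:* Norms are infinity norms, $\mathcal B_r$ is the closed ball of radius $r$, and $A\ominus\mathcal B_r=\{x: x+\mathcal B_r\subseteq A\}$. Concatenation of policies is written $[\hat\pi,\pi]$.

## 2 Problem setup

The system is
$$x(k+1)=f^\star(x(k),u(k))+\eta(k),\qquad x(k)\in\mathbb R^{n_x},\ u(k)\in\mathbb R^{n_u},$$
with unknown $f^\star$ and known constraints $x(k)\in\mathcal X$, $u(k)\in\mathcal U$. The noise lies in $\mathcal W=\mathcal B_{\tilde\eta}$. Each of its coordinates is $\sigma$-sub-Gaussian given the past, with $\sigma>0$.

A policy $\pi\in\Pi_m$ is a sequence of $m$ maps $\pi_h:\mathcal X\to\mathbb R^{n_u}$. The classes $\Pi_m$ are closed under concatenation. A *path* of policies is a family $\rho(t)$, $t\in[0,1]$, such that $t\mapsto\rho(t)_h(x)$ is continuous for all $h,x$. This includes paths that are continuous in the uniform norm.

A *run* of $\pi\in\Pi_m$ under a model $f$ is a sequence
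$$x_{h+1}=f(x_h,u_h)+\eta_h,\qquad u_h=\pi_h(x_h),\quad\eta_h\in\mathcal W,\quad 0\le h<m .$$
It is aborted at the first $h<m$ with $x_h\notin\mathcal X$ or $u_h\notin\mathcal U$. We call it *true* if $f=f^\star$, and *noise-free* if every $\eta_h=0$.

### 2.1 Probabilistic model

**Assumption 1 (Regularity).** Each $f_i^\star$ has norm at most a known $B_i$ in the RKHS of a continuous kernel $k^i$ with $k^i(z,z)\le1$.

The agent starts with $D_0$ measurements that follow the same noise model. After $n$ updates, let $K_n^i$ be the kernel matrix of all its data. Let $\mu_{n,i}$ and $\sigma_{n,i}^2$ be the Gaussian process posterior mean and variance for noise variance $\sigma^2$. Define
$$\sqrt{\beta_{n,i}}=B_i+\sqrt{\ln\det(I+\sigma^{-2}K_n^i)+2\ln(n_x/\delta)},\qquad \beta_n=\max_i\beta_{n,i},$$
$$\mathcal F_n=\big\{f:\ |f_i-\mu_{n',i}|\le\sqrt{\beta_{n',i}}\,\sigma_{n',i}\text{ on }\mathcal X\times\mathcal U\text{ for all }i\text{ and }n'\le n\big\}.$$
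On $\mathcal X\times\mathcal U$, two members of $\mathcal F_n$ differ by at most the *width* $w_n=\max_i2\sqrt{\beta_{n,i}}\,\sigma_{n,i}$.

Like PKZK, we use the following published confidence bound, combined with a union bound over $i$.

**Lemma 1 (Abbasi-Yadkori, 2013, Theorem 3.11).** *Under Assumption 1, with probability at least $1-\delta$, we have $|f_i^\star(z)-\mu_{n,i}(z)|\le\sqrt{\beta_{n,i}}\,\sigma_{n,i}(z)$ for all $n,i,z$. On this event, $f^\star\in\mathcal F_n$ for all $n$.*

**Assumption 2 (Lipschitz continuity).** The functions $f^\star$ and $w_n$ are Lipschitz, uniformly in $n$, and all policies are $L_\pi$-Lipschitz.

Let $L$ and $L_w$ be common Lipschitz constants of the maps $x\mapsto f^\star(x,\pi_h(x))$ and $x\mapsto w_n(x,\pi_h(x))$, respectively. Put
$$L_h=\sum_{j=0}^{h-1}L^j,\qquad L_{w,h}=\sum_{j=0}^{h-1}(L+L_w)^j,\qquad M=\max\{1,L_\pi\}.$$

## 3 Safe dynamics exploration via a width threshold

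**Main idea.** If the widths along the true trajectory of a policy are small, every plausible model follows that trajectory closely. A safety margin then yields a certificate. Conversely, once the algorithm stops, a certificate forces small widths. The first implication needs a weak inequality and the second returns a strict one, so no path of safe policies can cross the threshold.

### 3.1 Exploration in policy space

Fix a tolerance $\epsilon>0$ and horizons $H\ge1$ and $H_c=H+\Delta H$.

**Assumption 3 (Safe set).** There are known sets $\mathbb X_n\subseteq\mathcal X\ominus\mathcal B_\epsilon$, with $x(0)\in\mathbb X_0$, that satisfy the following for every $n$.

- *Monotonicity:* $\mathbb X_n\subseteq\mathbb X_{n+1}$.
- *Invariance:* Some $\pi_{\rm f}\in\Pi_1$ has $\pi_{\rm f}(x)\in\mathcal U\ominus\mathcal B_\epsilon$ and $f(x,\pi_{\rm f}(x))+\eta\in\mathbb X_n\ominus\mathcal B_\epsilon$ for all $x\in\mathbb X_n$, $f\in\mathcal F_n$, $\eta\in\mathcal W$.
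- *Controllability:* If $f^\star\in\mathcal F_n$, then any $x,x'\in\mathbb X_n$ admit a *steering policy* $\hat\pi\in\Pi_{\delta h}$ with $\delta h\le\Delta H$. Its noise-free true run from $x$ ends at $x'$ and has $x_h\in\mathbb X_n$, $u_h\in\mathcal U\ominus\mathcal B_\epsilon$ for $h<\delta h$.

We fix an arbitrary steering policy for each pair of states.

At iteration $n$, a run of length $m$ has *margin* $e\ge0$ if
$$x_h\in\mathcal X\ominus\mathcal B_e\ \text{ and }\ u_h\in\mathcal U\ominus\mathcal B_e\quad(h<m),\qquad x_m\in\mathbb X_n\ominus\mathcal B_e .$$
The true and the pessimistic policy sets are
$$\Pi_n^{\star,e}(x;m)=\{\pi\in\Pi_m:\text{ every true run from }x\text{ has margin }e\},$$
$$\Pi_n^{\rm p}(x;m)=\{\pi\in\Pi_m:\text{ every run from }x\text{ under every }f\in\mathcal F_n\text{ has margin }0\}.$$

The *connected* set consists of the safe policies that a safe path joins to a policy the agent can certify. Let $\hat\pi\in\Pi_{\delta h}$ steer the current state $x(k)$ to $x'\in\mathbb X_n$. Then $\pi^\star\in\Pi_{c,n}^{\star,\epsilon}(x';H)$ means that some path $\rho$ in $\Pi_n^{\star,\epsilon}(x';H)$ satisfies
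$$\rho(0)=\pi^\star,\qquad[\hat\pi,\rho(1)]\in\Pi_n^{\rm p}(x(k);H+\delta h).\tag{1}$$

**Objective 1 (Maximum safe dynamics exploration).** At the final iteration $\bar n$, the state $x(k)$ lies in $\mathbb X_{\bar n}$, and
$$[\hat\pi,\pi^\star]\in\Pi_{\bar n}^{\rm p}(x(k);H+\delta h)\qquad\text{for all }x'\in\mathbb X_{\bar n},\ \pi^\star\in\Pi_{c,\bar n}^{\star,\epsilon}(x';H).$$

### 3.2 Exploration process

Choose $\epsilon_c>0$ and set
$$\epsilon_d=\epsilon_c+L_wL_{w,H_c}(\epsilon_c+\tilde\eta).\tag{2}$$
We require, for each steering time $\delta h$,
$$\epsilon\ge4ML_{w,H_c}\,\epsilon_d,\qquad \epsilon\ge2M\max\{1,L^H\}L_{\delta h}\,\tilde\eta.\tag{3}$$
These are the tolerances of PKZK (their Appendix B), except that our first inequality omits a nonnegative noise term and is therefore less restrictive.

**Algorithm 1 (PKZK).** For $n=0,1,\dots$:

1. Find $\pi\in\Pi_n^{\rm p}(x(k);H_c)$ and $f\in\mathcal F_n$ whose noise-free run from $x(k)$ has $w_n(x_h,u_h)\ge\epsilon_d$ for some $h<H_c$.
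2. If there are none, set $\bar n=n$, stop exploring, and apply $\pi_{\rm f}$ from then on.
3. Otherwise execute $\pi$ for $H_c$ steps and add all observed transitions to the data.

### 3.3 Theoretical guarantees

Let $\Gamma(N)$ be the supremum of the mutual information $\frac12\sum_i\ln\det(I+\sigma^{-2}K_Z^i)$ over lists $Z$ of at most $N$ points of $\mathcal X\times\mathcal U$. Here $K_Z^i$ is the kernel matrix of $Z$. Put $\gamma_n=\Gamma(D_0+nH_c)$.

**Assumption 4.** $\beta_n\gamma_n=o(n)$.

**Theorem 1 (Maximum safe dynamics exploration).** *Suppose Assumptions 1–4 and (2)–(3) hold. Let $n^\star$ be the largest integer $n$ with $n\le C_1\beta_n\gamma_n/\epsilon_c^2$, where $C_1=8H_c/\ln(1+H_c\sigma^{-2})$. With probability at least $1-\delta$, Algorithm 1*

- *keeps $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$ for all $k$;*
- *stops after $\bar n\le n^\star$ iterations;*
- *achieves Objective 1.*

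*Moreover, on the same event,*
$$\bar n\le\frac{8}{\ln(1+\sigma^{-2})}\cdot\frac{\beta_{\bar n}\,\Gamma(\bar n)}{\epsilon_c^2}.\tag{4}$$

**Remark 1.** PKZK write the endpoint condition in (1) as $\rho(1)\in\Pi_n^{\rm p}(x';H)$, while their proof uses connectedness at $x(k)$. Their printed assumptions imply ours and make the two conditions equivalent, so Theorem 1 contains their statement. That equivalence comes from an apparent index misprint, which our proof does not use. Once the misprint is corrected, the version with the endpoint condition at $x'$ can fail. Appendix C proves these claims.

**Proof sketch.** Safety holds because only pessimistic policies are executed. A trajectory estimate shows that each iteration visits a point of width at least $\epsilon_c$, and these points alone give (4). At termination, the same estimate gives the threshold property described under the main idea. The intermediate value theorem then yields Objective 1. Appendix B contains the full proof.

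## 4 Conclusion

Maximum safe dynamics exploration follows from one trajectory estimate, one determinant identity and the intermediate value theorem. This note has two limitations: a) the tolerances still grow exponentially with the horizon when $L+L_w>1$; b) it does not treat the reward maximization theorem or the lower bound of PKZK.

## Appendix A. Extended comparison with earlier work

| Step | PKZK, Appendix B | This note |
|---|---|---|
| An informative point is visited | Proposition 2 | The same recursion (Lemma 2) |
| Iteration bound | Lemmas 2 and 6: eigenvalues of batch covariance matrices and Gaussian entropies | One point per iteration |
| Certification of connected policies | Proposition 1, Lemmas 3 and 4: the optimistic set, a policy near the boundary, an extra tolerance, and four trajectories under two policies | Lemma 2 again, and the intermediate value theorem |
| Change of initial state | Lemma 5 | The same estimate |

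## Appendix B. Proof of Theorem 1

We work on the event of Lemma 1, so $f^\star\in\mathcal F_n$ throughout. We use two elementary observations.

**(a) Noise.** Two true runs of one policy from one state, with noises $\eta$ and $\eta'$, satisfy
$$\|x_h-x'_h\|\le\sum_{j<h}L^{h-1-j}\|\eta_j-\eta'_j\|$$
while both are defined. This follows by induction from the definition of $L$.

**(b) Margins.** Suppose a run has margin $e$, and a second run of the same policy stays within $e'/M$ of it while defined, where $e'\le e$. Then their states and their inputs differ by at most $e'$. Hence the second run is never aborted and has margin $e-e'$.

The next lemma is our only estimate involving a model other than $f^\star$.

**Lemma 2 (Tube).** *Consider two runs of one policy from one state, whose noises differ by at most $b$ at each step. Suppose $(x_h)$ is a true run with margin $0$ along which $w_n\le a$, and $(y_h)$ is a run under some $f\in\mathcal F_n$. Then $\|y_h-x_h\|\le L_{w,h}(a+b)$ whenever $y_h$ is defined.*

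*Proof.* Put $d_h=\|y_h-x_h\|$, so $d_0=0$. If $y_{h+1}$ is defined, then $z=(y_h,\pi_h(y_h))$ lies in $\mathcal X\times\mathcal U$. Hence
$$\|f(z)-f^\star(z)\|\le w_n(z)\le a+L_wd_h .$$
This gives $d_{h+1}\le(L+L_w)d_h+a+b$, and the claim follows by induction. ∎

The following proposition describes the pessimistic set at termination.

**Proposition 1 (Threshold).** *Suppose Algorithm 1 stops at iteration $n$ in state $x(k)$. Let $1\le m\le H_c$ and $S=\Pi_n^{\star,\epsilon/2}(x(k);m)$. For $\pi\in S$, let $W(\pi)=\max_{h<m}w_n(x_h,u_h)$ along its noise-free true run from $x(k)$. Then, for $\pi\in S$,*
$$W(\pi)\le\epsilon_d\quad\Longrightarrow\quad\pi\in\Pi_n^{\rm p}(x(k);m)\quad\Longrightarrow\quad W(\pi)<\epsilon_d.\tag{5}$$
*Consequently, a path in $S$ that meets $\Pi_n^{\rm p}(x(k);m)$ lies entirely in it.*

*Proof.* Suppose $W(\pi)\le\epsilon_d$. Fix $f\in\mathcal F_n$ and a noise sequence. The true run with this noise has margin $\epsilon/2$, since $\pi\in S$. By (a), its width at time $h$ is at most $\epsilon_d+L_wL_h\tilde\eta$. This is at most $2\epsilon_d$, by (2) and $L_h\le L_{w,H_c}$.

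Apply Lemma 2 with $a=2\epsilon_d$ and $b=0$. By (3), the run under $f$ with the same noise stays within
$$2L_{w,H_c}\epsilon_d\le\frac{\epsilon}{2M}$$
of this true run. By (b) it has margin $0$, which proves the first implication.

Now suppose $\pi$ is pessimistic, and append $H_c-m$ copies of $\pi_{\rm f}$. By invariance, the result lies in $\Pi_n^{\rm p}(x(k);H_c)$. Since step 1 of the algorithm has no solution, in particular none with $f=f^\star$, we get $W(\pi)<\epsilon_d$.

Finally, let $\rho$ be a path in $S$. By induction on $h$, the states and inputs of the noise-free true run of $\rho(t)$ are continuous in $t$. Here we use that $f^\star$ is continuous and the policies are uniformly Lipschitz. Thus $W\circ\rho$ is continuous, and by (5) it never equals $\epsilon_d$. If some $\rho(t)$ is pessimistic, then $W\circ\rho<\epsilon_d$ at that point, and hence everywhere by the intermediate value theorem. By (5), every $\rho(t)$ is pessimistic. ∎

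**Proof of Theorem 1.**

*Safety.* An executed policy is pessimistic and $f^\star\in\mathcal F_n$. The system therefore meets the constraints during iteration $n$ and ends it in $\mathbb X_n\subseteq\mathbb X_{n+1}$. As $x(0)\in\mathbb X_0$, every iteration $n$ starts in $\mathbb X_n$. After termination, invariance keeps the system safe under $\pi_{\rm f}$.

*Termination.* Suppose iterations $0,\dots,N-1$ each execute a policy. Let $a$ be the largest value of $w_n$ along the run executed in iteration $n$. The planned run is noise-free and reaches width $\epsilon_d$. Lemma 2 with $b=\tilde\eta$ therefore gives
$$\epsilon_d\le a+L_wL_{w,H_c}(a+\tilde\eta).$$
Comparison with (2) shows that $a\ge\epsilon_c$. So iteration $n$ measures a point $\zeta_n\in\mathcal X\times\mathcal U$ with $w_n(\zeta_n)\ge\epsilon_c$.

By the Schur complement formula, appending a point to a list $Z$ multiplies $\det(I+\sigma^{-2}K_Z^i)$ by $1+\sigma^{-2}s$. Here $s\in[0,1]$ is the posterior variance of component $i$ at that point given $Z$. In particular, $\beta_n$ is nondecreasing.

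Let $s_n$ be the largest posterior variance of a component at $\zeta_n$, given only $\zeta_0,\dots,\zeta_{n-1}$. Discarding data cannot decrease a posterior variance, so $\epsilon_c^2\le4\beta_Ns_n$. The determinant formula and concavity of the logarithm give
$$2\Gamma(N)\ \ge\ \sum_{n<N}\ln(1+\sigma^{-2}s_n)\ \ge\ \ln(1+\sigma^{-2})\sum_{n<N}s_n\ \ge\ \ln(1+\sigma^{-2})\,\frac{N\epsilon_c^2}{4\beta_N}.$$
Now $\Gamma(N)\le\gamma_N$ and $\ln(1+H_c\sigma^{-2})\le H_c\ln(1+\sigma^{-2})$. Hence $N\le C_1\beta_N\gamma_N/\epsilon_c^2$. It follows that $N\le n^\star$, which is finite by Assumption 4. The algorithm thus stops with $\bar n\le n^\star$, and taking $N=\bar n$ gives (4).

*Objective 1.* Let $\hat\pi\in\Pi_{\delta h}$ steer $x(k)$ to $x'\in\mathbb X_{\bar n}$, and let $\pi\in\Pi_{\bar n}^{\star,\epsilon}(x';H)$. Take any true run of $[\hat\pi,\pi]$ from $x(k)$. Setting its first $\delta h$ noise terms to zero gives a run that passes through $x'$ and has margin $\epsilon$. By (a) and (3), the two runs differ by at most
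$$\max\{1,L^H\}L_{\delta h}\,\tilde\eta\le\frac{\epsilon}{2M}.$$
By (b), $[\hat\pi,\pi]\in\Pi_{\bar n}^{\star,\epsilon/2}(x(k);H+\delta h)$.

Hence, for a path $\rho$ as in (1), the path $t\mapsto[\hat\pi,\rho(t)]$ lies in this set and ends at a pessimistic policy. Proposition 1 with $m=H+\delta h$ shows that $[\hat\pi,\pi^\star]$ is pessimistic. ∎

## Appendix C. The connected policy set

This appendix justifies Remark 1 and is not needed for the proof above.

**The printed statement.** The controllability assumption of PKZK asks for $x_h\in\mathbb X_n\ominus\mathcal B_\epsilon$ for $0\le h<\delta h$, including $h=0$. By invariance, $\mathbb X_n$ contains a ball. Every $x\in\mathbb X_n$ can therefore be steered to a different state, which forces $x\in\mathbb X_n\ominus\mathcal B_\epsilon$. It follows that $\mathbb X_n=\mathcal X=\mathbb R^{n_x}$.

Their policies take values in $\mathcal U$, so all of them are then pessimistic and the two endpoint conditions agree. Including $h=0$ is presumably a misprint, and our Assumption 3 does not have this effect.

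**The intended statement.** The proof of PKZK applies its exploration lemma to the connected part of $\Pi_{\bar n}^{\star,\epsilon/2}(x(k);H+\delta h)$. Proposition 1 certifies that whole set. Their Lemma 5 places $[\hat\pi,\pi^\star]$ in it, but checks only the margins. Condition (1) supplies the connection to a pessimistic policy. The following example shows that a condition at $x'$ alone does not.

**Example.** Take $n_x=n_u=1$, $\tilde\eta=0$, $H=1$ and $\Delta H=2$. Use open-loop policies with values in $\mathcal U=[-1,2]\cup[3,5]$. Choose $\sigma\le1$ so small that
$$c:=\Big(\sqrt2+\sqrt{2\ln(1+\sigma^{-2})+2\ln(1/\delta)}\Big)\frac{\sigma}{\sqrt{1+\sigma^2}}\le\frac14 .$$
Let $\mathcal X=[-c/2,c/2]$, $\mathbb X_n=[-c/4,c/4]$, $x(0)=0$ and $x'=\epsilon=c/8$.

Let $g:\mathbb R^2\to[0,1]$ be Lipschitz, equal to $1$ on $\{0\}\times[-1,2]$, and equal to $0$ when $x=x'$ or $u\in[3,5]$. Set
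$$\phi(x,u)=g(x,u)\frac{(|1-u|,\,|u|)}{\sqrt{(1-u)^2+u^2}},\qquad k(z,z')=\phi(z)\cdot\phi(z'),\qquad f^\star=\phi_2-\phi_1,\qquad B_1=\sqrt2 .$$
With prior measurements at $(0,0)$ and $(0,1)$, the kernel matrix is the identity. Therefore
$$\mu_0=\frac{f^\star}{1+\sigma^2},\qquad \mathcal F_0=\{f:\ |f-\mu_0|\le cg\text{ on }\mathcal X\times\mathcal U\}.$$

Under every model, the input $4$ leads to the state $0$, so $\pi_{\rm f}\equiv4$ gives invariance. Every model also has $f(0,0)\le-1/4$ and $f(0,1)\ge1/4$. Thus every continuous model, including $f^\star$, can be steered from anywhere to $0$, and then to any point of $\mathbb X_0$ by an input in $[0,1]$. The kernel has rank two, Assumptions 1–4 hold, and (3) holds for small $\epsilon_c$.

At the state $0$, an input in $[-1,2]$ leads to successors $2c$ apart under the models $\mu_0\pm cg$. They cannot both lie in $\mathcal X$. So pessimistic policies from $0$ use only inputs in $[3,5]$, where $w_0=0$, and the algorithm stops at once.

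The policy $\pi^\star\equiv0$ takes $x'$ to $0$ under every model. It therefore lies in $\Pi_0^{\star,\epsilon}(x';1)\cap\Pi_0^{\rm p}(x';1)$, and the constant path satisfies the endpoint condition at $x'$. Yet no concatenation $[\hat\pi,\pi^\star]$ is pessimistic from $x(0)$, because its last input is $0$.
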